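\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\QSZK}{\mathsf{QSZK}}

\title{Conditional lower bounds for polynomial-time\\ quantum channel learning with unrestricted access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any entry of the transfer matrix of a qudit channel, or of the transfer function of a bosonic channel, can be estimated in absolute value to accuracy $\epsilon$ from $O(\epsilon^{-4})$ calls to the channel and its complex conjugate, even if the entry is named after all measurements. Without the conjugate, the task is hard for protocols that use few copies at a time, but shadow tomography evades those bounds. We show that the hardness returns, for arbitrary parallel or sequential access, once the data must be acquired by a polynomial-time quantum circuit. The classical decoding may take unlimited time. Our lower bounds assume that random systems of polynomially many linear equations have no quantum statistical zero-knowledge proofs of being far from satisfiable. Under this assumption, for $m$ qudits of fixed prime dimension $d$ and small inverse-polynomial $\epsilon$, a learner with $N$ calls to the channel and $N^*$ calls to its conjugate cannot have $\max(N,N^*)\epsilon^{2d}+\min(N,N^*)\epsilon^4\to0$. This matches known protocols, whereas $O(m^2\epsilon^{-2})$ calls to the channel alone suffice with no time limit. For prime $d\gg m$, and for bosonic channels of polynomial energy, no polynomial-time learner succeeds without the conjugate, even at a small constant accuracy. The proofs rest on an unconditional entropic uncertainty relation for many registers that are weakly measured along one shared random direction in phase space.
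\end{abstract}

\section{Introduction}

Calibration, error mitigation and the design of decoders all require knowing how a quantum device acts on its inputs. Quantum learning theory usually measures the cost of this knowledge by the number of calls to the device. An experiment also has a second cost: the size of the circuit that turns those calls into classical data. The data can be analyzed later on any computer, but this circuit has to run while the quantum information is still present.

The number of calls depends strongly on which joint measurements are available. The absolute values of all Pauli expectations of a state can be learned from Bell measurements on pairs of copies~\cite{HKP}, and the resulting $\epsilon^{-4}$ scaling is optimal among few-copy protocols~\cite{CGY}. For qudits of prime dimension $d$, groups of $d$ copies play the same role at a cost of $\epsilon^{-2d}$, and smaller groups need exponentially many samples~\cite{NTGK}. Access to the complex-conjugate state restores the $\epsilon^{-4}$ scaling in every dimension~\cite{KWM}, and also for bosonic modes~\cite{CO}.

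For channels, the corresponding object is the transfer matrix, whose learning was studied for qubits in Ref.~\cite{Caro}. Subramanian, Kwon and Jiang~\cite{SKJ} extended the problem to qudit and bosonic channels $\cE$, with queries revealed after the experiment. They obtained a hierarchy: the cost scales as $\epsilon^{-4}$ with the conjugate channel $\cE^*$, as $\epsilon^{-2d}$ for qudits without it, and exponentially in the number of modes for bosons without it. Their lower bounds apply to protocols with $O(1/\epsilon)$ parallel calls per round and no quantum memory between rounds.

Some restriction of this kind is unavoidable. Shadow tomography~\cite{Aar,JHL,GPSTW}, applied to the Choi state, learns the whole transfer matrix from polynomially many calls, with $\epsilon^{-2}$ scaling and no use of $\cE^*$. Its measurement, however, has no known efficient implementation for exponentially many observables. This raises our central question: would the hierarchy, and the advantage of the conjugate channel, disappear on a large quantum computer running in polynomial time?

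In this work we show that both survive, under a complexity assumption. We allow any mixture of parallel and sequential calls, put no separate bound on quantum memory, and allow unlimited time to decode the final record. We require only that the record is produced by a polynomial-time circuit. The assumption is that one cannot prove, in quantum statistical zero knowledge ($\QSZK$), that a random system of linear equations is far from satisfiable (Assumption~\ref{ass}). For fixed prime $d$ we then determine, up to constant factors, which numbers of calls to $\cE$ and $\cE^*$ suffice. For large $d$ and for bosons, we find that polynomial-time learning requires the conjugate. Table~\ref{tab} lists the results.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Channel on & No time limit, $\cE$ only & Polynomial time, $\cE$ only & Polynomial time, $\cE\otimes\cE^*$\\
\midrule
$m$ qudits, fixed prime $d$ & $O(m^2\epsilon^{-2})$ & $\Theta(\epsilon^{-2d})$ & $\Theta(\epsilon^{-4})$\\
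$m$ qudits, prime $d\gg m$ & $O(m^2\epsilon^{-2}\log^2d)$ & impossible & $\Theta(\epsilon^{-4})$\\
$m$ modes, energy $O(m^2)$ & $O(m^2\epsilon^{-2}\log^2\frac m\epsilon)$ & impossible & $\Theta(\epsilon^{-4})$\\
\bottomrule
\end{tabular}
\caption{Number of calls for Problem~\ref{prob}. The upper bounds follow from earlier work (Theorem~\ref{thm:upper}). The lower bounds are Theorems~\ref{thm:fixed} and~\ref{thm:large}. They require Assumption~\ref{ass}, take $\epsilon$ between an inverse polynomial and a small constant, and mean that $o(\cdot)$ calls do not suffice.}
\label{tab}
\end{table}

The main technical step is unconditional. It is an uncertainty relation (Lemma~\ref{lem:master}) for registers that are all measured along the same secret direction. Uncertainty relations are the standard route to locking classical data in quantum states~\cite{DHLST,FHS}, and the many-register relation of Ref.~\cite{DFRSS} uses an independent basis for each register. A transfer-matrix query involves one direction for all calls. The number of calls can far exceed the length of its description, and our relation covers that regime.

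To place the results among earlier computational bounds, we note that shadow tomography with both efficient measurement and efficient decoding is impossible for general observables, relative to oracles~\cite{Aar,Kre} or under cryptographic assumptions~\cite{CG,CKNY}. The closest result is that of Champion, Kitagawa, Nishimaki and Yamakawa~\cite{CKNY}, who also rule out efficient measurement with unbounded decoding, in the quantum random oracle model. Their observables are decryption circuits. Ours are displacement operators, no oracle is involved, and for fixed $d$ we find the exact exponent of $\epsilon$. In the other direction, a list of $M$ observables that is known in advance can be learned from $O(\epsilon^{-2}\log^5M)$ copies in time polynomial in $M$~\cite{Li}. It is therefore essential for us that there are exponentially many possible queries. Deriving hardness of learning from hardness of refutation follows Ref.~\cite{DLS}, and a link between learning and zero knowledge appears in Ref.~\cite{ABX}.

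The paper is organized as follows. Section~\ref{sec:task} defines the task. Section~\ref{sec:general} introduces efficient learners, the assumption and the uncertainty relation. Section~\ref{sec:results} gives the bounds for channel learning, Section~\ref{sec:impl} their implications, and Section~\ref{sec:concl} our conclusions. Complete proofs are in the appendices.

\section{Transfer matrix and the learning task}\label{sec:task}

On $m$ qudits of prime dimension $d$, with shift and phase operators $X$ and $Z$, the displacement operators are
\[
D(u)=e^{i\pi u'\cdot u''/d}X^{u'}Z^{u''},\qquad u=(u',u'')\in\{0,\dots,d-1\}^{2m}.
\]
On $m$ bosonic modes they are $D(u)=\exp\sum_j(u_j\hat a_j^\dagger-\bar u_j\hat a_j)$ with $u\in\mathbb C^m$. In both cases
\begin{equation}\label{eq:weyl}
D(u)D(v)=e^{i\omega(u,v)}D(v)D(u),
\end{equation}
where $\omega(u,v)=\frac{2\pi}d(u''\cdot v'-u'\cdot v'')$ for qudits and $\omega(u,v)=2\operatorname{Im}(v^\dagger u)$ for modes. Transposes are taken in the computational or Fock basis, and $\cE^*(\rho)=\cE(\rho^{\mathsf T})^{\mathsf T}$.

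We use the description of channels from Ref.~\cite{SKJ}. A qudit channel has the transfer matrix
\[
C_\cE(v,w)=d^{-m}\Tr[D(w)\,\cE(D(v)^\dagger)].
\]
A bosonic channel has the transfer function
\[
C_\cE(v,w)=\Tr\big[(D(w)\otimes D(-\bar v))\,(\cE\otimes\mathrm{id})(\Phi_r^{\otimes m})\big],
\]
where $\Phi_r$ is the two-mode squeezed vacuum. In the bosonic case we take $\cosh 2r\le\operatorname{poly}(m)$, restrict queries to $|v|^2,|w|^2\le m$, and promise that every output of $\cE$ has mean photon number at most $20m^2$. These restrictions only make lower bounds stronger.

\begin{problem}[Absolute value estimation]\label{prob}
A learner makes at most $N$ calls to $\cE$ and at most $N^*$ calls to $\cE^*$, with arbitrary quantum operations in between, and ends with a finite classical record $y$. We call this the \emph{acquisition stage}. A query $(v,w)$ is then revealed, and an arbitrary decoder maps $y$ and the query to a number. For every channel and every query, this number must be within $\epsilon$ of $|C_\cE(v,w)|$ with probability at least $2/3$.
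\end{problem}

We write $T=N+N^*$ and assume $T\ge1$. Our hard instances are replacement channels $\cE(\cdot)=\Tr[\cdot]\rho$. For these, $C_\cE(0,w)=\Tr[\rho D(w)]$, and any acquisition stage is a single measurement on $\rho^{\otimes N}\otimes(\rho^{\mathsf T})^{\otimes N^*}$. All our lower bounds therefore hold for state learning as well.

\section{General bound for efficient learners}\label{sec:general}

We first fix the class of protocols.

\begin{definition}[Efficient learner]\label{def:eff}
A family of learners, indexed by $m$, is \emph{efficient} if its acquisition stage is a quantum circuit generated in time $\operatorname{poly}(m)$. The circuit includes any classical computation that affects later operations. For bosons we require $T\le\operatorname{poly}(m)$ and the following simulability condition. For every cutoff $\Lambda$, a qubit circuit generated in time $\operatorname{poly}(m,\Lambda)$ samples the record to within total variation distance $1/300$ whenever the calls return given states with at most $\Lambda$ photons per mode, supplied in the number basis. The decoder is not restricted.
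\end{definition}

We reduce a classical problem to the learning task. Let $q$ be prime and $\zeta=e^{2\pi i/q}$. A system of $L$ linear equations in $k$ variables is a pair $A\in\mathbb F_q^{L\times k}$, $b\in\mathbb F_q^L$. With $A_j$ the $j$th row of $A$, its value is
\[
\val(A,b)=\max_{s\in\mathbb F_q^k}\Big|\frac1L\sum_{j=1}^L\zeta^{\,b_j-A_j\cdot s}\Big|.
\]
If $b$ is $As$ with noise of a constant rate, as in learning parity with noise (LPN), the value is a positive constant. If $b$ is uniform and $L\gg k$, the value is close to zero.

\begin{assumption}[Noisy linear equations modulo $q$]\label{ass}
There is a rational constant $\gamma\in(0,1]$ such that, for every polynomial $L(k)$, no promise problem in $\QSZK$ has both of the following properties for all large $k$.
\begin{itemize}
\item Every system of $L(k)$ equations in $k$ variables with $\val(A,b)\ge\gamma$ is a yes-instance.
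\item For every $A$, the system $(A,b)$ is a no-instance for at least $99\%$ of the vectors $b$.
\end{itemize}
\end{assumption}

This is not the standard LPN assumption, and we do not derive it from that assumption: it concerns a class of proof systems that contains quantum polynomial time. It is weak in another respect, since it is enough that some family of matrices $A$ is hard. The class $\QSZK$ is closed under complement and has two-message proofs~\cite{Wat02,Wat09}. If the assumption failed, every linear code with $L(k)$ coordinates would therefore admit such proofs that a random word is far from the code. For $q=2$ this covers random $t$-XOR instances with a number of equations independent of $t$, whereas the best known certificates need $k^{t/2-O(1)}$ equations~\cite{FKO,GKM}. It also covers dense LPN at a constant noise rate, whereas the known reduction to statistical zero knowledge works at a rate of about $\log^2k/k$~\cite{BLVW}. Related assumptions against classical nondeterministic adversaries are used in Ref.~\cite{CL}.

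We now state the uncertainty relation. Let $u$ be drawn from a distribution $P$, and let $W_u$ be unitaries on one register with $W_uW_v=e^{i\omega(u,v)}W_vW_u$. Given an integer $\ell\ge2$, we assume that for independent $u,v\sim P$
\begin{equation}\label{eq:kernel}
\big|\E_{u,v}\,e^{ic\,\omega(u,v)}\,\overline{f(v)}\,g(u)\big|\le\vartheta\,\|f\|_{L^2(P)}\|g\|_{L^2(P)}
\quad\text{for all $f,g$ and all integers }0<|c|<\ell .
\end{equation}
For random displacements, $\vartheta$ is exponentially small in the size of the register. This holds up to $\ell=d$ for qudits and for every $\ell$ for bosons (Lemma~\ref{lem:kernel}). For $x\in\mathbb Z_q$ and $0<\eta\le1/8$, put
\begin{equation}\label{eq:M}
M_u(x)=I+\eta\big(\zeta^{-x}W_u+\zeta^{x}W_u^\dagger\big).
\end{equation}
The operators $M_u(x)/q$ form a weak measurement along the direction $u$.

\begin{lemma}[Uncertainty relation for a shared direction]\label{lem:master}
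Assume Eq.~\eqref{eq:kernel}, and let $\psi$ be any state of $T=N+N^*$ registers. Draw a single $u\sim P$. Measure $N$ registers with $\{M_u(x)/q\}$ and the other $N^*$ with $\{M_u(x)^{\mathsf T}/q\}$, and let $p_u$ be the distribution of the outcomes in $\mathbb Z_q^T$. Then, in nats,
\begin{equation}\label{eq:Delta}
\E_u\KL(p_u\,\|\,\mathrm{uniform})\le\Delta:=\max(N,N^*)\,(4\eta)^{2\ell}+\min(N,N^*)\,(4\eta)^4+\sqrt{\vartheta\,T^\ell}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:master}, and we describe the idea here. Suppose that one outcome can be predicted from the others, and compare the predictors for two independent directions $u$ and $v$. If they use disjoint sets of registers, they cannot both work, because $W_u$ and $W_v$ do not commute. This is a form of monogamy of entanglement~\cite{TFKW}. We expand in the number of registers that the predictors share, an idea taken from Friedgut's spectral proof for intersecting families~\cite{Fri}. Large overlaps are suppressed by powers of $\eta^2$. A small overlap changes the commutation phase to $e^{ic\omega}$, and Eq.~\eqref{eq:kernel} still applies unless $c=0$. The terms with $c=0$ are not individually small, but they cancel exactly when two evaluations of the expansion are combined.

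The order $N\eta^{2d}$ cannot be improved for qudits. Take $q=d$, and put each block of $d$ registers in a joint eigenstate of the commuting operators $D(u)^{\otimes d}$. On each block, $\zeta^{x_1+\dots+x_d}$ has a mean of modulus at least $\eta^d$. Pinsker's inequality then gives a divergence of at least $\lfloor N/d\rfloor\eta^{2d}/2$.

\section{Results for channel learning}\label{sec:results}

Throughout, $\epsilon=\epsilon(m)$ is at least an inverse polynomial and is computable in time $\operatorname{poly}(m)$.

\subsection{Sufficient resources}

We begin with the upper bounds, which are known or follow directly from known results.

\begin{theorem}\label{thm:upper}
Problem~\ref{prob} can be solved in each of the following ways.
\begin{enumerate}
\item[(i)] By an efficient learner with $N=N^*=O(\epsilon^{-4})$, for qudits and for bosons~\cite{KWM,CO,SKJ}.
\item[(ii)] By an efficient learner with $O(\epsilon^{-2d})$ calls to either $\cE$ or $\cE^*$, for fixed prime $d$~\cite{NTGK,SKJ}.
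\item[(iii)] With no efficiency guarantee and $N^*=0$, using $N=O(m^2\epsilon^{-2}\log^2d)$ for qudits and $N=O(m^2\epsilon^{-2}\log^2(m/\epsilon))$ for bosons.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) use Bell measurements on Choi states and their $d$-copy analogue. These act on a bounded number of qudits or modes at a time, and rounding the bosonic outcomes to inverse-polynomial precision is harmless. Part (iii) follows from Ref.~\cite{JHL}, as shown in Appendix~\ref{app:upper}.

\subsection{Lower bound for fixed local dimension}

\begin{theorem}\label{thm:fixed}
Fix a prime $d$. Suppose that Assumption~\ref{ass} holds for $q=d$ with constant $\gamma$, and let $\epsilon\le\gamma/32$. No efficient learner solves Problem~\ref{prob} on $m$ qudits for all large $m$ with
\[
\max(N,N^*)\,\epsilon^{2d}+\min(N,N^*)\,\epsilon^4\longrightarrow0 .
\]
In particular, no efficient learner succeeds with $o(\epsilon^{-2d})$ calls to $\cE$ alone.
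\end{theorem}

By Theorem~\ref{thm:upper}, an efficient learner exists as soon as the displayed quantity exceeds a constant that depends on $d$. The condition is therefore tight in both resources.

The proof is in Appendix~\ref{app:reduction}. It starts from the single-peak states $\sigma_{u,x}=d^{-k}M_u(x)$ of Refs.~\cite{KWM,NTGK,SKJ}, and uses them to store the right-hand sides of a linear system:
\[
\rho_u=\frac1L\sum_{j=1}^L|A_j\rangle\langle A_j|\otimes\sigma_{u,b_j}.
\]
If the system has an approximate solution $s$, then $\rho_u$ has a large expectation on the displacement $Z^{-s}\otimes D(u)$. A correct learner's record, together with $u$, must then distinguish $\rho_u$ from the state with $\eta=0$. If $b$ is uniform and $L\gg T^2$, the calls carry independent uniform symbols. Lemma~\ref{lem:master} then shows that no measurement produces a record which distinguishes the two states, even when $u$ and $b$ are disclosed afterwards.

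An efficient acquisition stage thus gives two efficiently samplable distributions that are far apart in the first case and close in the second. Deciding between these cases is a $\QSZK$ problem. The decoder is used only to show that the distributions are far apart, which is why its running time is irrelevant.

\subsection{Lower bound for large dimension and for bosonic channels}

\begin{theorem}\label{thm:large}
Suppose that Assumption~\ref{ass} holds for $q=2$ with constant $\gamma$, and let $\epsilon\le\gamma/32$. Consider channels on either
\begin{itemize}
\item $m$ qudits of prime dimension $d(m)$, computable in time $\operatorname{poly}(m)$, with $d(m)/m\to\infty$, or
\item $m$ bosonic modes, with the energy promise of Section~\ref{sec:task}.
\end{itemize}
No efficient learner solves Problem~\ref{prob} for all large $m$ with $\min(N,N^*)=o(\epsilon^{-4})$. In particular, no efficient learner succeeds without $\cE^*$, even at the constant accuracy $\epsilon=\gamma/32$.
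\end{theorem}

Here $\ell$ can grow like $\log T$, which makes the first term of Eq.~\eqref{eq:Delta} vanish for every polynomial number of calls. Only the term that involves the conjugate remains. Polynomially many extra calls to $\cE$ therefore cannot reduce the number of calls to $\cE^*$ by more than a constant factor. The proof is also in Appendix~\ref{app:reduction}.

\section{Implications for the learning hierarchy}\label{sec:impl}

Under Assumption~\ref{ass}, the exponents found in Refs.~\cite{NTGK,SKJ} for few-copy protocols are the exponents for all efficient protocols. Measuring $d$ copies at a time is optimal, and longer coherent experiments give no better scaling in $\epsilon$. Without the time limit the scaling is $\epsilon^{-2}$ for every $d$. For example, at $\epsilon=m^{-2}$ an unrestricted learner needs $O(m^6)$ calls, while an efficient one needs order $m^{4d}$. The case $d=2$ says that the $\epsilon^{-4}$ cost of Bell sampling for Pauli observables is the price of an efficient measurement.

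For bosons of polynomial energy, the conjugate channel gives a superpolynomial advantage in acquisition time over every protocol that lacks it. This is so even though polynomially many ordinary calls contain all the required information.

We also obtain an oracle-free counterpart, under our assumption, of the random-oracle result of Ref.~\cite{CKNY}.

\begin{corollary}
Suppose that Assumption~\ref{ass} holds for $q=2$. There is an explicit family of $2^{O(n)}$ efficiently implementable two-outcome measurements on $n$ qubits, and a constant accuracy, for which no polynomial-time measurement of copies of an unknown state yields a classical record that predicts each acceptance probability with success probability $2/3$.
\end{corollary}

\begin{proof}
Let $d$ be the least prime above $m^2$, and encode $m$ qudits in $n=m\lceil\log_2d\rceil$ qubits. Take the Hadamard tests of $D(w)$ and $iD(w)$ for all $w$. Their acceptance probabilities, known to accuracy $\epsilon/5$, give $|\Tr[\rho D(w)]|$ to accuracy $\epsilon$. A constant number of repetitions makes both estimates correct with probability $2/3$. This contradicts Theorem~\ref{thm:large}, whose proof uses only replacement channels.
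\end{proof}

\section{Conclusions and outlook}\label{sec:concl}

We have shown, under Assumption~\ref{ass}, that limited parallel access is not what makes the conjugate channel valuable. The same resource requirements follow from asking that the measurement be efficiently implementable. The uncertainty relation and the reduction are unconditional, and the assumption enters only in the last step.

The main open question is whether hardness against quantum polynomial time would be enough. There is an informal obstacle. A reduction that prepares its own states can also prepare their conjugates, and so can obtain the learner's estimates by itself. A barrier to falsifiable assumptions for a related cryptographic primitive is proved in Ref.~\cite{CKNY}. A second question concerns the range of Lemma~\ref{lem:master}. For bosonic registers of $k$ modes and constant $\eta$, it gives a vanishing bound only up to $T=2^{O(\sqrt k)}$. Extending it to $2^{\Omega(k)}$ would allow exponential time lower bounds under a correspondingly stronger assumption.

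\appendix

\section{Mathematical preliminaries}

\subsection{Random displacements}

\begin{lemma}\label{lem:kernel}
Let $k\ge2$. Equation~\eqref{eq:kernel} holds with $\vartheta=(7/8)^k$ in both of the following cases.
\begin{enumerate}
\item[(a)] $W_u=D(u)$ on $k$ qudits of prime dimension $d$, with $u$ uniform and nonzero, and $\ell\le d$.
\item[(b)] $W_u=iD(u)$ on $k$ modes, with $u$ uniform in the cube $K\subset\mathbb C^k\cong\mathbb R^{2k}$ of side $1.9$ centered at $(2,0,\dots,0)$, and any $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), $c$ is invertible modulo $d$, so the matrix $(e^{ic\omega(u,v)})_{u,v}$ is $d^k$ times a unitary. Restricting to nonzero $u,v$ and normalizing gives the bound $d^k/(d^{2k}-1)\le2^{1-k}\le(7/8)^k$. In case (b), Plancherel's theorem shows that the integral operator with kernel $e^{ic\omega(u,v)}$ has norm $(\pi/|c|)^k$ on $L^2(\mathbb R^{2k})$. Restricting to $K$ and dividing by its volume gives at most $(\pi/3.61)^k\le(7/8)^k$.
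\end{proof}

By expanding in an orthonormal basis and applying Cauchy--Schwarz, Eq.~\eqref{eq:kernel} extends to vector-valued $f$ and $g$, with $\langle f(v),g(u)\rangle$ in place of $\overline{f(v)}g(u)$.

\subsection{Two bosonic facts}

Let $\sigma_0=(1-\nu^2)^k\nu^{2\hat n}$ be a thermal state on $k$ modes, and let $\Sigma=(1+\nu)/(1-\nu)$. Its mean photon number per mode is at most $\Sigma/4$. The characteristic function of its two-mode squeezed purification gives
\begin{equation}\label{eq:thermal}
\Tr\big[\sqrt{\sigma_0}\,D(\alpha)\sqrt{\sigma_0}\,D(\beta)\big]=\exp\Big(-\tfrac14\big(\Sigma|\alpha+\beta|^2+\Sigma^{-1}|\alpha-\beta|^2\big)\Big).
\end{equation}
For any state $\rho$ with mean total photon number $E$,
\begin{equation}\label{eq:lip}
\big\|(D(u)-D(v))\sqrt\rho\,\big\|_2\le|u-v|\,\big(|v|+2\sqrt{E+1}\big).
\end{equation}
Indeed, $D(u)=e^{i\varphi}D(v)D(u-v)$ with $|\varphi|\le|v||u-v|$, and the generator of $D(u-v)$ applied to $\sqrt\rho$ has Hilbert--Schmidt norm at most $2|u-v|\sqrt{E+1}$.

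\subsection{Quantum statistical zero knowledge}\label{app:qszk}

We use one fact about $\QSZK$, due to Watrous~\cite{Wat02,Wat09}. Fix constants $\alpha,\beta\in[0,1]$ with $\alpha<\beta^2$. Given two quantum circuits, the problem of deciding whether their output states have trace distance at least $\beta$ (yes) or at most $\alpha$ (no) is in $\QSZK$. We take $\beta=0.3$ and $\alpha=0.08$. Our circuits have classical outputs, so the trace distance is the total variation distance $\TV$.

\section{Proof of the uncertainty relation}\label{app:master}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
By purifying, we take $\psi$ to be a unit vector. The operator $M_u(x)^{\mathsf T}$ has the form of Eq.~\eqref{eq:M} with $W_u^{\mathsf T}$ in place of $W_u$. The family $W_u^{\mathsf T}$ has commutation phase $-\omega$, so it also satisfies Eq.~\eqref{eq:kernel}. We call these the two \emph{types} of register, and write $W_u$ and $M_u$ for the operators belonging to the register on which they act.

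Order the registers so that the more numerous type comes first. Set $\ell_i=\ell$ for a register $i$ of the first type and $\ell_i=2$ for one of the second type. Thus, for every $i$, either $\ell_i=2$ or all earlier registers have the same type as $i$.

\medskip\noindent\textbf{Reduction to one register.}
Fix $i$. For $x=(x_1,\dots,x_{i-1})$, let $M_u(x)=\bigotimes_{j<i}M_u(x_j)$. In the tensor products below, the first factor acts on register $i$. Define
\[
\mu_u(x)=\frac{\langle\psi|W_u\otimes M_u(x)|\psi\rangle}{\langle\psi|I\otimes M_u(x)|\psi\rangle},\qquad h=\E_u\E_{x\sim p_u}|\mu_u(x)|^2 .
\]
Since $M_u(x)$ is strictly positive, $\mu_u$ is well defined and $|\mu_u|\le1$. Given $x$, the outcome $x_i$ has probability $q^{-1}(1+2\eta\operatorname{Re}(\zeta^{-x_i}\mu_u(x)))$. Its divergence from uniform is at most its $\chi^2$-divergence, which is at most $4\eta^2|\mu_u(x)|^2$. We will prove that
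\begin{equation}\label{eq:goal}
h\le4(4\eta)^{2\ell_i-2}+\sqrt{3\vartheta\,T^{\ell_i-2}} .
\end{equation}
Multiplying by $4\eta^2$ and summing over $i$ then gives Eq.~\eqref{eq:Delta}, by the chain rule and $4\sqrt3\,\eta^2\le1$.

\medskip\noindent\textbf{A Bessel inequality.}
From now on, $\E_x$ denotes the uniform average. On one register, set
\[
M_u^{0}(x)=M_u(x),\qquad M_u^{+1}(x)=\zeta^{-x}W_u,\qquad M_u^{-1}(x)=\zeta^{x}W_u^\dagger,\qquad O_u=M_u^{+1}+M_u^{-1},
\]
so that $M_u=I+\eta O_u$ with $O_u$ Hermitian. Let $g_u=\overline{\mu_u}$. For $a\in\{0,\pm1\}^{i-1}$, with $|a|$ nonzero entries, define
\[
G_{u,a}=\E_x\,g_u(x)\bigotimes_{j<i}M_u^{a_j}(x_j),\qquad \xi_a=\E_u\,(W_u\otimes G_{u,a})\,\psi .
\]
By construction $\langle\psi,\xi_0\rangle=h$, so
\begin{equation}\label{eq:xi0}
\|\xi_0\|\ge h .
\end{equation}
We claim that
\begin{equation}\label{eq:besselop}
\sum_a4^{-|a|}\,G_{u,a}^\dagger G_{u,a}\le\E_x|g_u(x)|^2M_u(x).
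\end{equation}
For fixed $u$, both sides are functions of commuting unitaries, one on each register. By the spectral theorem we may replace these unitaries by complex numbers of modulus one.

On one register, $\pi(x)=M_u(x)/q$ is then a probability distribution, and $M_u(x)\ge3/4$. The functions $\phi^\pm=M_u^{\pm1}/M_u$ satisfy $\E_\pi\phi^\pm=0$ and $\E_\pi|\phi^\pm|^2\le4/3$. Every function $f$ therefore satisfies
\[
|\E_\pi f|^2+\tfrac14|\E_\pi f\phi^+|^2+\tfrac14|\E_\pi f\phi^-|^2\le|\E_\pi f|^2+\tfrac23\operatorname{Var}_\pi f\le\E_\pi|f|^2 .
\]
In other words, $f\mapsto(\E_\pi f,\frac12\E_\pi f\phi^+,\frac12\E_\pi f\phi^-)$ is a contraction from $L^2(\pi)$ to $\mathbb C^3$. The tensor product of these contractions maps $g_u$ to the vector $(2^{-|a|}G_{u,a})_a$, which proves Eq.~\eqref{eq:besselop}. Convexity of the squared norm now gives
\begin{equation}\label{eq:bessel}
\sum_a4^{-|a|}\|\xi_a\|^2\le\E_u\E_x|g_u(x)|^2\langle\psi|I\otimes M_u(x)|\psi\rangle=h .
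\end{equation}

\medskip\noindent\textbf{The overlap polynomial.}
For $a,a'$ with the same support, let $n_+$ and $n_-$ count the positions in that support where they agree and where they disagree. Define
\[
H(z_+,z_-)=\sum_{\operatorname{supp}a=\operatorname{supp}a'}z_+^{n_+}z_-^{n_-}\langle\xi_a,\xi_{a'}\rangle .
\]
For a support of size $r$, the coefficients form the $r$th tensor power of $\left(\begin{smallmatrix}z_+&z_-\\z_-&z_+\end{smallmatrix}\right)$, which has norm at most $(|z_+|+|z_-|)^r$. Hence, for complex $z_\pm$,
\begin{equation}\label{eq:dom}
|H(z_+,z_-)|\le\sum_a(|z_+|+|z_-|)^{|a|}\|\xi_a\|^2=H(|z_+|+|z_-|,0).
\end{equation}
By Eq.~\eqref{eq:bessel}, this is at most $h$ whenever $|z_+|+|z_-|\le1/4$.

Now insert the definition of $\xi_a$, using variables $(u,x)$ in the first vector and independent variables $(v,x')$ in the second. The sum over $a,a'$ factorizes over the registers. Register $j<i$ contributes
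\[
M_uM_v+z_+B_++z_-B_-,\qquad B_\pm=\sum_{s=\pm1}(M_u^{s})^\dagger M_v^{\pm s},
\]
where the $u$-operators are evaluated at $x_j$ and the $v$-operators at $x'_j$. Since $O_uO_v=B_++B_-$, this contribution equals
\[
(I+\eta O_u+\eta O_v)+(z_++\eta^2)B_++(z_-+\eta^2)B_- .
\]
Expanding again, we obtain
\begin{equation}\label{eq:expand}
H(w_+-\eta^2,\,w_--\eta^2)=\sum_{\operatorname{supp}a=\operatorname{supp}a'}w_+^{n_+}w_-^{n_-}\,\Theta(a,a').
\end{equation}
Here, with $J$ the common support and $J^c$ its complement in $\{1,\dots,i-1\}$,
\[
\Theta(a,a')=\E_{u,v,x,x'}\,\overline{g_u(x)}\,g_v(x')\,\Big\langle\psi\Big|\,W_u^\dagger W_v\otimes\bigotimes_{j\in J}(M_u^{a_j})^\dagger M_v^{a'_j}\otimes\bigotimes_{j\in J^c}(I+\eta O_u+\eta O_v)\,\Big|\psi\Big\rangle .
\]

\medskip\noindent\textbf{Small overlaps.}
We claim that
\begin{equation}\label{eq:small}
|\Theta(a,a')|\le\vartheta\qquad\text{if }|J|\le\ell_i-2\text{ and }n_-\ne n_++1 .
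\end{equation}
The operator $I+\eta O_u+\eta O_v$ is the average of $I+2\eta O_u$ and $I+2\eta O_v$. Therefore $\Theta(a,a')=\E_S\E_{u,v}\langle\psi|X_u^\dagger Y_v|\psi\rangle$, where $S$ is a uniformly random subset of $J^c$ and
\begin{align*}
X_u&=W_u\otimes\E_x\,g_u(x)\bigotimes_{j\in J}M_u^{a_j}(x_j)\otimes\bigotimes_{j\in S}\big(I+2\eta O_u(x_j)\big),\\
Y_v&=W_v\otimes\E_{x'}\,g_v(x')\bigotimes_{j\in J}M_v^{a'_j}(x'_j)\otimes\bigotimes_{j\in J^c\setminus S}\big(I+2\eta O_v(x'_j)\big).
\end{align*}
Both operators are contractions. To see this, pass to scalars by the spectral theorem. Then $|g_u|\le1$, the factors on $J$ have modulus one, and each factor $1+2\eta O_u(x_j)$ is nonnegative with mean one.

The phases $\zeta^{\mp x_j}$ are scalars. So $X_u$ is the tensor product of $W_u$ on register $i$, of $W_u^{a_j}$ on each $j\in J$, and of one operator on $S$. The operator $Y_v$ has the same form, with its last factor on the disjoint set $J^c\setminus S$. All registers in $J$ have the same type as $i$, since $J$ is empty when $\ell_i=2$. It follows that
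\[
X_u^\dagger Y_v=e^{\mp ic\,\omega(u,v)}\,Y_vX_u^\dagger,\qquad c=1+n_+-n_-,
\]
with the sign determined by the type of register $i$. The conditions in Eq.~\eqref{eq:small} give $0<|c|<\ell_i\le\ell$. The vector-valued form of Eq.~\eqref{eq:kernel} therefore yields
\[
\big|\E_{u,v}\langle\psi|X_u^\dagger Y_v|\psi\rangle\big|=\big|\E_{u,v}\,e^{\mp ic\,\omega(u,v)}\langle Y_v^\dagger\psi,X_u^\dagger\psi\rangle\big|\le\vartheta .
\]
Averaging over $S$ proves Eq.~\eqref{eq:small}.

\medskip\noindent\textbf{Cancelling the commuting terms.}
Consider the polynomial
\[
F(\lambda)=2H(2\lambda-\eta^2,\,\lambda-\eta^2)-H(\lambda-\eta^2,\,2\lambda-\eta^2)=\sum_{r\ge0}F_r\lambda^r .
\]
By Eqs.~\eqref{eq:dom} and~\eqref{eq:xi0},
\begin{equation}\label{eq:Flower}
|F(\eta^2)|=|2H(\eta^2,0)-H(0,\eta^2)|\ge H(\eta^2,0)\ge\|\xi_0\|^2\ge h^2 .
\end{equation}
By Eq.~\eqref{eq:expand},
\[
F_r=\sum_{a,a':\ |J|=r}\big(2^{n_++1}-2^{n_-}\big)\,\Theta(a,a').
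\]
The weight vanishes exactly when $n_-=n_++1$, which is the case that Eq.~\eqref{eq:small} excludes. There are at most $4^r\binom Tr$ pairs in the sum, and each weight has modulus at most $2^{r+1}$. Hence $|F_r|\le2\vartheta(8T)^r/r!$ for $r\le\ell_i-2$. Since $\eta^2\le1/64$,
\[
\sum_{r\le\ell_i-2}|F_r|\eta^{2r}\le2e^{1/8}\vartheta\,T^{\ell_i-2}\le3\vartheta\,T^{\ell_i-2}.
\]
On the circle $|\lambda|=1/16$, both evaluations of $H$ have $|z_+|+|z_-|\le3/16+2\eta^2<1/4$. Thus $|F(\lambda)|\le3h$ there, and Cauchy's estimate gives $|F_r|\le3h\cdot16^r$ for every $r$. Since $16\eta^2\le1/4$,
\[
\sum_{r\ge\ell_i-1}|F_r|\eta^{2r}\le4h\,(4\eta)^{2\ell_i-2}.
\]
Combining the last two bounds with Eq.~\eqref{eq:Flower}, we find
\[
h^2\le4(4\eta)^{2\ell_i-2}\,h+3\vartheta\,T^{\ell_i-2}.
\]
Solving this quadratic inequality gives Eq.~\eqref{eq:goal}.
\end{proof}

We use the lemma in the following form, as a bound on accessible information.

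\begin{corollary}\label{cor:lock}
In the setting of Lemma~\ref{lem:master}, let $\sigma_0=\sigma_0^{\mathsf T}$ be a state with $\Tr[\sigma_0M_u(x)]=1$ for all $u$ and $x$, and set
\begin{equation}\label{eq:sigma}
\sigma_{u,x}=\sqrt{\sigma_0}\,M_u(x)\sqrt{\sigma_0}.
\end{equation}
Fix a measurement on $T$ registers. Let $Q_0$ be its outcome distribution on $\sigma_0^{\otimes T}$, and let $Q_{u,x}$ be its outcome distribution on $\bigotimes_{j\le N}\sigma_{u,x_j}\otimes\bigotimes_{j>N}\sigma_{u,x_j}^{\mathsf T}$. For uniform $x\in\mathbb Z_q^T$,
\[
\E_{u,x}\TV(Q_{u,x},Q_0)\le\sqrt{\Delta/2}.
\]
\end{corollary}

\begin{proof}
Let $\Pi_y$ be the effect of an outcome $y$ with $Q_0(y)>0$, and let $\psi_y$ be the state $\sqrt{\sigma_0}^{\otimes T}\Pi_y\sqrt{\sigma_0}^{\otimes T}/Q_0(y)$. Outcomes with $Q_0(y)=0$ do not occur under any $Q_{u,x}$. By cyclicity of the trace, $q^{-T}Q_{u,x}(y)=Q_0(y)\,p_u^{(y)}(x)$, where $p_u^{(y)}$ is the distribution that Lemma~\ref{lem:master} assigns to $\psi_y$. The quantity to be bounded therefore equals $\E_{y\sim Q_0}\E_u\TV(p_u^{(y)},\mathrm{uniform})$. The claim follows from the lemma by the inequalities of Pinsker and Jensen.
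\end{proof}

\section{Bounds for the channel learning problem}\label{app:reduction}

\subsection{Encoding a linear system in a channel}

Let $m=2k$ with $k\ge50$, let $2^{-k}\le\epsilon\le\gamma/32$, and set $\eta=4\epsilon/\gamma\le1/8$. The first $k$ systems hold a state $\tau_a$ that encodes a row $a$ of $A$. The last $k$ systems hold a state of the form of Eq.~\eqref{eq:sigma}, with $W_u$ and $u$ as in Lemma~\ref{lem:kernel}. Each candidate solution $s$ has a displacement $V_s$ on the first $k$ systems. There are three settings.
\begin{itemize}
\item[(Q)] \emph{Qudits with $q=d$.} Take $\tau_a=|a\rangle\langle a|$, $V_s=Z^{-s}$ and $\sigma_0=I/d^k$.
\item[(L)] \emph{Qudits with $d\ge4\pi k/\gamma$ and $q=2$.} Regard $a$ and $s$ as vectors of zeros and ones. Take $\tau_a=|a\rangle\langle a|$, $V_s=Z^{(d-1)s/2}$ and $\sigma_0=I/d^k$.
\item[(B)] \emph{Bosons with $q=2$.} Take $\tau_a$ to be the coherent state with amplitudes $5\sqrt k\,a$, take $V_s=D\big(i\pi s/(10\sqrt k)\big)$, and take $\sigma_0$ thermal with $\Sigma=100k$. The states $\sigma_{u,x}$ are then three-peak states of the kind used in Refs.~\cite{CO,SKJ}.
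\end{itemize}
In each setting $\Tr[\sigma_0M_u(x)]=1$. For qudits this holds because $W_u$ is traceless. For bosons it holds because $\zeta=-1$ and $\Tr[\sigma_0W_u]$ is imaginary. The states $\tau_a$ and $\sigma_0$ equal their transposes.

Given a system $(A,b)$, define
\[
\rho_u=\frac1L\sum_{j=1}^L\tau_{A_j}\otimes\sigma_{u,b_j},\qquad\rho_{\mathrm{null}}=\frac1L\sum_{j=1}^L\tau_{A_j}\otimes\sigma_0 .
\]
In setting (B) we have $\sigma_{u,x}\le\frac54\sigma_0$. Both states then have mean photon number at most $25k^2+32k^2\le20m^2$, so the energy promise holds.

Fix a learner for Problem~\ref{prob}. Let $P_1$ be the distribution of $(u,y)$, where $u\sim P$ and $y$ is the record obtained from the replacement channel with output $\rho_u$. Define $P_0$ in the same way with $\rho_{\mathrm{null}}$.

\begin{lemma}\label{lem:reduction}
Let $\ell\ge2$, with $\ell\le d$ for qudits, and let $\Delta$ be given by Eq.~\eqref{eq:Delta} with $\vartheta=(7/8)^k$. In each of the three settings, for every learner, efficient or not:
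\begin{enumerate}
\item[(a)] If $\val(A,b)\ge\gamma$, then $\TV(P_1,P_0)\ge1/3$. This also holds conditionally on every value of $u$.
\item[(b)] For every $A$ and uniform $b$, $\ \E_b\TV(P_1,P_0)\le T^2/(2L)+\sqrt{\Delta/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Systems with an approximate solution.}
Let $s$ attain the value, and write $R=\frac1L\sum_j\zeta^{b_j-A_j\cdot s}$, so that $|R|\ge\gamma$. Fix $u$, and consider the query $(0,w)$ with $D(w)=V_s\otimes D(u)$. We show that
\begin{equation}\label{eq:gap}
|\Tr[\rho_uD(w)]|\ge3\epsilon,\qquad|\Tr[\rho_{\mathrm{null}}D(w)]|\le\epsilon/10 .
\end{equation}
For qudits the second trace is zero. We also have $\Tr[\sigma_{u,x}D(u)]=\eta\zeta^x$ for odd $d$, and twice this for $d=2$. In setting (Q), the first trace thus has modulus at least $\eta|R|\ge4\epsilon$.

In setting (L), $\Tr[\tau_aV_s]=(-1)^{a\cdot s}e^{-i\pi a\cdot s/d}$, where the integer $a\cdot s$ is at most $k$. This is within $\pi k/d\le\gamma/4$ of $(-1)^{a\cdot s}$. The first trace therefore has modulus at least $\frac34\eta\gamma=3\epsilon$.

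In setting (B), every $u\in K$ has $1\le|u|^2\le1.805k+8$. The displacement $V_s$ adds at most $0.1$ to $|w|^2$. Hence $|w|^2\le2k=m$, and the query is allowed. We have $\Tr[\tau_aV_s]=t(-1)^{a\cdot s}$, where $t=e^{-\pi^2|s|^2/(200k)}\in[0.95,1]$ does not depend on $a$. By Eq.~\eqref{eq:thermal}, $\chi:=\Tr[\sigma_0D(u)]\le e^{-25k}\le\epsilon/10$, which gives the second bound in Eq.~\eqref{eq:gap}. The same equation gives
\[
\Tr[\sigma_{u,x}D(u)]=\chi+i\eta(-1)^x\big(e^{-\Sigma|u|^2}-e^{-|u|^2/\Sigma}\big).
\]
The bracket has modulus at least $e^{-0.02}-e^{-100k}\ge0.97$. The first trace in Eq.~\eqref{eq:gap} thus has modulus at least $0.95\cdot0.97\cdot4\epsilon-\epsilon/10\ge3\epsilon$.

By Eq.~\eqref{eq:gap}, the decoder's answer to this query exceeds $1.5\epsilon$ with probability at least $2/3$ under $\rho_u$, and with probability at most $1/3$ under $\rho_{\mathrm{null}}$. This proves (a).

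\medskip\noindent\textbf{Random right-hand sides.}
Both distributions can be generated by first drawing independent uniform row indices $j_1,\dots,j_T$, one for each call. By convexity, $\TV(P_1,P_0)$ is at most the average of the distances conditioned on these indices. The indices fail to be distinct with probability at most $T^2/(2L)$.

When they are distinct, $x=(b_{j_1},\dots,b_{j_T})$ is uniform. The states $\tau_{A_{j_1}},\dots,\tau_{A_{j_T}}$ can be absorbed into the learner. This leaves a measurement on the remaining $T$ registers that depends on neither $u$ nor $b$. Corollary~\ref{cor:lock} bounds the expected conditional distance by $\sqrt{\Delta/2}$, which proves (b).
\end{proof}

\subsection{Sampling the two distributions}

\begin{lemma}\label{lem:sample}
Let the learner be efficient, $q$ fixed, $d$ computable in time $\operatorname{poly}(k)$, and $L\le\operatorname{poly}(k)$. From $(A,b)$ one can compute in polynomial time two quantum circuits with classical outputs that have the following properties. If $\val(A,b)\ge\gamma$, their distance is at least $0.3$. If $\TV(P_1,P_0)\le0.05$, their distance is at most $0.08$.
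\end{lemma}

\begin{proof}
\textbf{State preparation.}
To prepare $\sigma_{u,x}$, start with the standard purification of $\sigma_0$, which consists of Bell pairs or two-mode squeezed vacua. With probability $2\eta$, run the Hadamard test of $\zeta^{-x}W_u^{\mathsf T}$ on the purifying half. Otherwise toss a fair coin. The accepting effect is $M_u(x)^{\mathsf T}/2$. Acceptance therefore has probability $1/2$ and leaves the other half in the state $\sigma_{u,x}$. Using $W_u$ in place of $W_u^{\mathsf T}$ prepares $\sigma_{u,x}^{\mathsf T}$.

With $O(\log T+1)$ attempts per call, all preparations succeed except with an arbitrarily small constant probability. The circuits draw $u$ and the row indices, prepare the states, run the acquisition stage and output $(u,y)$. For qudits, each step can be compiled to inverse-polynomial error with $\operatorname{poly}(k,\log d)$ gates.

\medskip\noindent\textbf{Discretization for bosons.}
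First round $u$ to a point $\tilde u$ of a fine grid in $K$. By Eq.~\eqref{eq:lip} and H\"older's inequality, $\|\sigma_{u,x}-\sigma_{\tilde u,x}\|_1\le\operatorname{poly}(k)\,|u-\tilde u|$. Preparing the states from $\tilde u$ and reporting $\tilde u$ thus increases the distance by at most $0.01$ for a suitable inverse-polynomial spacing. Lemma~\ref{lem:reduction}(a) is unaffected, because it holds for every point of $K$.

Every state in the preparation has polynomial mean photon number. By Markov's inequality, a polynomial cutoff $\Lambda$ makes the total truncation error smaller than any fixed constant. The preparation consists of one-mode and two-mode states and controlled one-mode displacements. After truncation these are vectors and contractions of polynomial dimension with efficiently computable entries. Each can be implemented with polynomially many gates, using an extra qubit to dilate a contraction to a unitary. Definition~\ref{def:eff} supplies the circuit for the acquisition stage.

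In every setting we can make the total implementation error of each circuit at most $0.01$. The two distances are then at least $1/3-0.02\ge0.3$ and at most $0.05+0.01+0.02=0.08$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorems~\ref{thm:fixed} and~\ref{thm:large}]
Suppose that an efficient learner violates the claim. Take $m=2k$ with $k$ large. Then $T\le\operatorname{poly}(k)$ and $\epsilon\ge2^{-k}$. We first show that $\Delta\to0$.

For Theorem~\ref{thm:fixed}, use setting (Q) with $\ell=d$. Then
\[
\Delta=\max(N,N^*)\Big(\frac{16\epsilon}\gamma\Big)^{2d}+\min(N,N^*)\Big(\frac{16\epsilon}\gamma\Big)^4+\sqrt{(7/8)^kT^d}\longrightarrow0 .
\]

For Theorem~\ref{thm:large}, use setting (L) or (B) with $\ell=\lceil\log_2(kT)\rceil$. In the qudit case, $d\ge4\pi k/\gamma$ and $d\ge\ell$ hold for large $k$. Since $4\eta\le1/2$, the first term of $\Delta$ is at most $T/(kT)^2$. The second term tends to zero by hypothesis. The third tends to zero because $T^\ell=2^{O(\log^2k)}$.

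In both cases, choose a polynomial $L(k)\ge kT^2$. By Lemma~\ref{lem:reduction}(b), $\E_b\TV(P_1,P_0)\to0$ uniformly in $A$. For large $k$ and every $A$, Markov's inequality gives $\TV(P_1,P_0)\le0.05$ for at least $99\%$ of the vectors $b$.

Call $(A,b)$ a yes-instance if the circuits of Lemma~\ref{lem:sample} have distance at least $0.3$, and a no-instance if they have distance at most $0.08$. By Appendix~\ref{app:qszk}, this promise problem is in $\QSZK$. It has both properties listed in Assumption~\ref{ass}, which is a contradiction.
\end{proof}

\subsection{Upper bound without a time limit}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(iii)]
Theorem~1.2 of Ref.~\cite{JHL} states that, in any finite dimension, $O(\epsilon^{-2}\log M\log(M/\delta))$ copies of a state suffice to estimate $M$ given effects to accuracy $\epsilon$, with failure probability $\delta$. Apply it to the Choi state, with effects $(I+\operatorname{Re}D)/2$ and $(I+\operatorname{Im}D)/2$ for the displacements $D$ that represent the queries. For qudits, $M=2d^{4m}$, which gives the claim.

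For bosons, the Choi state has polynomial mean photon number. By Eq.~\eqref{eq:lip}, it is enough to treat a grid of queries with spacing $\epsilon/\operatorname{poly}(m)$, for which $\log M=O(m\log(m/\epsilon))$. A sufficiently large photon cutoff changes the state by at most $\epsilon/10$ in trace norm and makes the dimension finite. The same theorem then applies.
\end{proof}

\end{document}
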